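\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\allowdisplaybreaks
\setlist[enumerate]{leftmargin=*,label=(\roman*),nosep}
\setlist[itemize]{leftmargin=*}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\by}{\mathbf y}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bM}{\mathbf M}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bX}{\mathbf X}

\begin{document}
\title{Closed-Loop Optimization for Differentially Flat Systems: Which Functions of the Hessian Can Replace Its Inverse?}
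\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback can turn a differentially flat system of order $k$ into an algorithm that converges globally to the minimizer of a strongly convex objective. The construction inverts the Hessian $\bQ$ at every instant, and series approximations have been suggested when this is too costly. We determine how far the guarantee extends when $\bQ^{-1}$ is replaced by $\varphi(\bQ)$, for a fixed smooth positive function $\varphi$. The answer is exact for two or more outputs and static objectives with Hessian spectrum in a given interval. If $k=2$, global convergence holds if and only if $\varphi=g'/(2g)$ for a polynomial $g$ of degree at most two. If $k\ge3$, it holds for some choice of gains if and only if $\varphi(x)=1/(x+c)$. Every other $\varphi$, including every polynomial, sends some solution to infinity in finite time on an objective whose Hessian is nearly constant. For $k=2$, spectrum in $[1,\kappa]$, and third derivatives bounded by one, we also find the least degree of a polynomial, with relative error at most $1/2$, that gives a large attraction radius $\rho$. It is $\Theta(\sqrt\kappa\log\rho)$.
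\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} robotic tasks are easier to specify by an objective function than by a trajectory. A controller can then evaluate derivatives of the objective at the current position and let the motion of the robot perform the minimization. For velocity-controlled systems, this idea leads to prediction--correction Newton flows \cite{fazlyab}. Zheng, Simpson-Porco, and Mallada extended it to feedback linearizable systems \cite{zsm20} and to flat systems of any order \cite{zsm}. Their controller makes the gradient obey a stable linear equation, which gives exponential convergence from every initial condition.

Each evaluation of this controller requires a linear solve with the Hessian. Neumann series are among the cheaper substitutes suggested in \cite[Sec.~VII-C]{zsm}, although the theorems there use the exact inverse. An unknown payload has a similar effect, since it rescales the inverse. Experience with Newton's method suggests that small errors of this kind are harmless.

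This work shows that the global guarantee is far more rigid. Among fixed functions of the Hessian, a two-parameter family preserves it for second-order systems, and a one-parameter family does so at higher orders. Membership is unrelated to accuracy: an inverse that is wrong by a factor of two may work, while arbitrarily accurate ones cause finite-time escape.

\subsubsection*{Contributions}
We replace $\bQ^{-1}$ in the controller of \cite{zsm} by $\varphi(\bQ)$, with $\varphi$ smooth and positive. The statements below concern at least two outputs and static objectives with Hessian spectrum in a compact positive interval.

\begin{itemize}
\item \emph{Second-Order Systems.} Global convergence holds exactly when $\exp(2\int\varphi)$ is a polynomial of degree at most two. Otherwise, an explicit and arbitrarily small trigonometric perturbation of a quadratic makes an open set of initial states escape in finite time (Theorem~\ref{thm:two}).

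\item \emph{Higher-Order Systems.} For $k\ge3$, the shifted inverses $(\bQ+c\bI)^{-1}$ give global convergence with suitable gains. Every other choice admits finite-time escape, whatever the gains (Theorem~\ref{thm:high}).

\item \emph{Computational Cost.} Let $k=2$, with fixed gains, spectrum in $[1,\kappa]$, and third derivatives bounded by one. Among polynomials with relative error at most $1/2$, the least degree giving attraction radius $\rho$ is $\Theta(\sqrt\kappa\log\rho)$, once $\rho$ exceeds a fixed power of $\kappa\ge2$ (Theorem~\ref{thm:degree}).
\end{itemize}

Static unconstrained problems belong to the framework of \cite{zsm}, so the negative results also limit its guarantees for larger problem classes. They do not contradict the theorems of \cite{zsm}.

\subsubsection*{Other related literature}
Three lines of work are close to ours.

\noindent\textbf{Inexact Newton methods} converge locally when the relative residual stays uniformly below one \cite{dembo}. For time-varying problems, Simonetto \emph{et al.} \cite{simonetto} truncate a series for the inverse Hessian and prove convergence to a bounded tracking error. Approximate inverses also appear in optimization by feedback linearization \cite{zhang}. The obstruction studied here comes from the derivatives of the Hessian that a higher-order controller must cancel. Our analysis of shifted inverses borrows the change of variable that Attouch and Svaiter \cite{attouch} use for a first-order regularized Newton flow.

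\noindent\textbf{Robustness of feedback linearization} is a classical concern. Examples show that cancelling a nonlinearity can leave no stability margin, and that a redesign can restore one \cite{freeman,sepulchre}. We are not aware of an earlier classification of the inverses that the controller of \cite{zsm} tolerates. Our higher-order construction uses fast oscillations to create an averaged force, as in vibrational control \cite{meerkov}.

\noindent\textbf{Information geometry} associates a family of $\alpha$-connections with a convex function. They are flat for $\alpha=\pm1$ and Riemannian for $\alpha=0$ \cite{amari}. These facts explain two of our convergent cases. Sufficient conditions for the completeness of such connections appear in \cite{opozda,ueno}. Remark~\ref{rem:alpha} gives incomplete examples for every other $\alpha$.

\subsubsection*{Outline of the paper}
After recalling the exact controller in Section~\ref{sec:prelim}, we formulate the question and two examples in Section~\ref{sec:problem}. Sections~\ref{sec:two} and~\ref{sec:high} give the classifications, and Section~\ref{sec:cost} gives the degree bound. Open questions are collected in Section~\ref{sec:end}, and the longer proofs in the Appendix.

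\subsubsection*{Notation}
Norms are Euclidean or induced by the Euclidean norm. We write $D=\mathrm d/\mathrm dt$, $\by^{[k]}=(\by,\dots,\by^{(k)})$, and $[\bA,\bB]=\bA\bB-\bB\bA$. A scalar function acts on a symmetric matrix through its eigenvalues. The matrix $\bJ$ is the counterclockwise rotation of $\R^2$ by $\pi/2$. The value of a constant $C$ may change between occurrences.

\section{Flat Systems as Optimization Algorithms}\label{sec:prelim}

The state and input of a flat system of order $k$ are functions of $\by^{[k]}$, where $\by\in\R^m$ is the flat output. Wherever this parametrization is valid, feedback can assign $\by^{(k)}$. We therefore work with differential equations for $\by$.

Let $f(\by,t)$ be smooth and uniformly strongly convex in $\by$, with minimizer $\by^*(t)$. Along a curve $\by(t)$, set $\bw=\nabla_{\by}f$ and $\bQ=\nabla_{\by\by}f$. Choose a Hurwitz polynomial $P(s)=s^k+\sum_{i<k}a_is^i$. By the chain rule,
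\begin{equation}\label{eq:chain}
P(D)\bw=\bQ\by^{(k)}+\mathbf r(\by^{[k-1]},t)
\end{equation}
for a smooth function $\mathbf r$. The controller of \cite[Thm.~3]{zsm} assigns $\by^{(k)}=-\bQ^{-1}\mathbf r$. Then $P(D)\bw=0$, and $\by-\by^*$ decays exponentially.

\section{Problem Statement}\label{sec:problem}

We study the inexact closed loop
\begin{equation}\label{eq:loop}
\by^{(k)}=-\varphi(\bQ)\,\mathbf r(\by^{[k-1]},t).
\end{equation}
By \eqref{eq:chain}, an equivalent form is
\begin{equation}\label{eq:psi}
P(D)\bw=\psi(\bQ)\by^{(k)},\qquad \psi(x):=x-\frac1{\varphi(x)}.
\end{equation}

\begin{ass}[Approximate inverse]\label{ass:phi}
The function $\varphi$ is positive and infinitely differentiable on $\cI=[\mu,L]$, where $0<\mu<L$.
\end{ass}

\begin{ass}[Objective]\label{ass:f}
The function $f\in C^\infty(\R^m)$ is independent of time, its Hessian has spectrum in $\cI$ everywhere, and its derivatives of each order $j\ge3$ are bounded.
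\end{ass}

Let $\cF_m(\cI)$ be the class defined by Assumption~\ref{ass:f}. We call the loop \emph{globally convergent} if, for every $f\in\cF_m(\cI)$, every solution exists for all $t\ge0$ and satisfies $\by(t)\to\by^*$. A solution \emph{escapes} if $\|\by(t)\|\to\infty$ in finite time. Our goal is to find all $\varphi$ that give global convergence.

For $k=1$ every $\varphi$ does, since $\dot f=-a_0\bw^{\T}\varphi(\bQ)\bw$. For $k=2$, with $\bv=\dot\by$, the loop is
\begin{equation}\label{eq:two}
\dot\bv=-\varphi(\bQ)\big(\dot\bQ\bv+a_1\bQ\bv+a_0\bw\big).
\end{equation}
If $f$ is quadratic, \eqref{eq:two} splits into damped oscillators and again converges for every $\varphi$. Tests on quadratic objectives therefore cannot reveal the failures found below.

\subsection{Example \#1: Unknown Payload}
Suppose that a force-controlled point mass is $1/\theta$ times as heavy as its model. The exact controller then produces \eqref{eq:two} with $\varphi(x)=\theta/x$. For $m\ge2$, we will see that the loop is globally convergent precisely when
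\[
\theta=1\quad\text{or}\quad\theta=\tfrac12 .
\]
A payload of one percent can thus cause escape, whereas one that exactly doubles the mass cannot. For $k\ge3$, only $\theta=1$ remains.

\subsection{Example \#2: Series and Regularized Inverses}
A truncated Neumann series corresponds to $\varphi(x)=L^{-1}\sum_{j=0}^N(1-x/L)^j$. For $m\ge2$, it fails for every $N$ and every $k\ge2$. The damped least-squares inverse $\varphi(x)=x/(x^2+c)$, with $c>0$, works for $k=2$ and fails for $k\ge3$. The shifted inverse $\varphi(x)=1/(x+c)$ works for every $k$, with suitable gains.

\subsection{Key Features}
Both examples are decided by the functions
\begin{equation}\label{eq:defects}
\begin{aligned}
\Delta_1&:=\varphi'+\varphi^2,\\
\Delta_2&:=\Delta_1'+4\varphi\Delta_1=\varphi''+6\varphi\varphi'+4\varphi^3 .
\end{aligned}
\end{equation}
Let $g$ be a positive solution of $g'=2\varphi g$, which is unique up to a constant factor. Differentiation gives
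\begin{equation}\label{eq:ids}
\psi'=\Delta_1/\varphi^2,\quad g'''=2\Delta_2g,\quad (g^2\Delta_1)'=g^2\Delta_2 .
\end{equation}
Hence $\Delta_1\equiv0$ means that $\varphi$ is a shifted inverse, and $\Delta_2\equiv0$ means that $g$ is a polynomial of degree at most two. For $\varphi=\theta/x$,
\[
\Delta_1=\frac{\theta(\theta-1)}{x^2},\qquad
\Delta_2=\frac{2\theta(\theta-1)(2\theta-1)}{x^3}.
\]
For a nonzero polynomial $\varphi$, the leading terms of $\varphi^2$ and $4\varphi^3$ cannot cancel, so neither function vanishes identically.

\section{Second-Order Systems}\label{sec:two}

At high speed, the term $\dot\bQ\bv$ dominates \eqref{eq:two}, because it is quadratic in $\bv$. We first compute its effect on the kinetic energy $\bv^{\T}g(\bQ)\bv$.

\begin{lem}[Energy identity]\label{lem:energy}
Let $\bQ(t)$ be smooth and symmetric with spectrum in $\cI$, and let $\dot\bv=-\varphi(\bQ)(\dot\bQ\bv+\mathbf b)$. Then
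\[
D\big(\bv^{\T}g(\bQ)\bv\big)=\bv^{\T}\mathbf E\bv-\bv^{\T}g'(\bQ)\mathbf b .
\]
In an orthonormal eigenbasis of $\bQ(t)$, with eigenvalues $q_i$,
\begin{equation}\label{eq:E}
E_{ij}=-\tfrac1{12}\,g'''(\xi_{ij})\,(q_i-q_j)^2\,\dot Q_{ij}
\end{equation}
for some $\xi_{ij}$ between $q_i$ and $q_j$.
\end{lem}
\begin{proof}
Since $2g\varphi=g'$, the identity holds with
\[
\mathbf E=D\big(g(\bQ)\big)-\tfrac12\big(g'(\bQ)\dot\bQ+\dot\bQ g'(\bQ)\big).
\]
By the Daleckii--Krein formula \cite[Ch.~V]{bhatia}, the $(i,j)$ entry of $D(g(\bQ))$ is $\dot Q_{ij}$ times the mean of $g'$ between $q_i$ and $q_j$. Thus \eqref{eq:E} is the error formula of the trapezoidal rule for $g'$.
\end{proof}

If $g'''\equiv0$, the quadratic term creates no energy. Otherwise, a suitable cycle of Hessians multiplies the speed by a factor greater than one. The next result repeats such a cycle along a channel that also attracts nearby trajectories. We keep track of constants for use in Section~\ref{sec:cost}.

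\begin{prop}[An open set of escaping states]\label{prop:escape}
Let Assumption~\ref{ass:phi} hold and $k=m=2$. Let $\lambda$ be an interior point of $\cI$ with $\Delta_1(\lambda)\Delta_2(\lambda)\ne0$. Set $b=\operatorname{sign}\Delta_2(\lambda)$, and set $\beta=2$ if $\Delta_1(\lambda)>0$ and $\beta=1/2$ otherwise. Define
\begin{equation}\label{eq:feta}
f_\eta(\by)=\frac\lambda2\|\by\|^2+\eta\Big(\frac{\sin y_1\sin\beta y_2}{\beta}+b\sin2y_1\Big).
\end{equation}
Let $S\ge2$ bound $L$, $\|\varphi\|_{C^4(\cI)}$, and the reciprocals of $\operatorname{dist}(\lambda,\partial\cI)$, $|\Delta_1(\lambda)|$, and $|\Delta_2(\lambda)|$. There is $C_1$, depending only on $a_0,a_1$, such that for $0<\eta\le S^{-C_1}$:
\begin{enumerate}
\item $f_\eta\in\cF_2(\cI)$ and $\|\nabla^3f_\eta\|\le1$;
\item all solutions of \eqref{eq:two} from some open set escape, and this set contains a state with $\|\by-\by^*\|+\|\bv\|\le4(S/\eta^3)^6$.
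\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:escape}.
\end{proof}

Here and below, a planar example extends to $m>2$ by adding $\frac\lambda2\sum_{i>2}y_i^2$, since the new coordinates decouple. The escaping solutions have $\dot\by\neq0$. They therefore avoid the singularity of the wheeled robot in \cite{zsm} and are trajectories of that system.

\begin{thm}[Classification for $k=2$]\label{thm:two}
Let Assumption~\ref{ass:phi} hold, with $k=2$, $m\ge2$, and any $a_0,a_1>0$. The following are equivalent:
\begin{enumerate}
\item the loop is globally convergent;
\item no solution escapes for any $f\in\cF_m(\cI)$;
\item $\varphi=g'/(2g)$ on $\cI$ for a polynomial $g$ of degree at most two that is positive on $\cI$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

The same condition governs the first-order prediction--correction flow once the Hessian depends on time.

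\begin{cor}[Time-varying quadratics for $k=1$]\label{cor:one}
Let Assumption~\ref{ass:phi} hold, with $k=1$ and $m\ge2$. Consider all objectives $\frac12\by^{\T}\bQ(t)\by$, where $\bQ(t)$ is smooth and has spectrum in $\cI$. The loop is exponentially stable for all of them if and only if Theorem~\ref{thm:two}(iii) holds.
\end{cor}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\begin{rem}[Geometric interpretation]\label{rem:alpha}
For $\varphi(x)=(1-\alpha)/(2x)$, the equation $\dot\bv=-\varphi(\bQ)\dot\bQ\bv$ describes geodesics of the $\alpha$-connection. The Hessian of \eqref{eq:feta} is doubly periodic, and Steps 1 and 2 of Appendix~\ref{app:escape} do not use the sign of $\varphi$. For each $\alpha\notin\{-1,0,1\}$, they give a Hessian metric on the standard affine torus whose $\alpha$-connection is incomplete.
\end{rem}

\section{Higher-Order Systems}\label{sec:high}

We begin with shifted inverses. For these $\psi\equiv-c$, so \eqref{eq:psi} can be rewritten without derivatives of the Hessian. This also yields a tracking bound for time-varying objectives.

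\begin{prop}[Tracking with a shifted inverse]\label{prop:shift}
Let $k\ge2$, let $f(\by,t)$ be smooth with $\bQ\succeq\mu\bI$, and let $\varphi(x)=1/(x+c)$ with $c>-\mu$. For every $P$, all solutions of \eqref{eq:loop} exist for all $t\ge0$. Moreover, set $\chi=\min\{1,\mu/(\mu+c)\}$ and take $P(s)=s^k+K(s+1)^{k-1}$ with $K\chi>2^k$. Then $P$ is Hurwitz, and if $Y:=\limsup_{t\to\infty}\|D^k\by^*\|$ is finite, every solution satisfies
\[
\limsup_{t\to\infty}\|\by-\by^*\|\le\frac{|c|\,Y}{(\mu+c)(K\chi-2^k)} .
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:shift}.
\end{proof}

For the converse, we prescribe $\bQ$ as a function of time, which makes \eqref{eq:psi} linear. We find a solution that reaches infinity along a perturbed logarithmic spiral or ray. The following Whitney-type lemma then builds an objective around it.

\begin{lem}[Prescribing the Hessian along a curve]\label{lem:ext}
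Let $\Gamma:[0,\infty)\to\R^2$ be a smooth unit-speed curve with $|s-s'|\le C_0\|\Gamma(s)-\Gamma(s')\|$ for all $s,s'$. Let $\bB(s)$ be smooth and symmetric with $\|\bB\|\le\eta$. Suppose that each derivative of $\Gamma'$ and $\bB$ is bounded. Then some $F\in C^\infty(\R^2)$ has bounded derivatives of each order at least two and satisfies
\[
\nabla^2F(\Gamma(s))=\bB(s)\quad(s\ge2),\qquad\|\nabla^2F\|\le C\eta,
\]
where $C$ depends only on $C_0$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:ext}.
\end{proof}

\begin{thm}[Classification for $k\ge3$]\label{thm:high}
Let Assumption~\ref{ass:phi} hold, with $k\ge3$ and $m\ge2$. The loop is globally convergent for some Hurwitz $P$ if and only if $\varphi(x)=1/(x+c)$ on $\cI$ for some $c>-\mu$.

For every other $\varphi$ there is $\lambda\in\cI$ with the following property. For every $P$ and every $\varepsilon>0$, some $f\in\cF_m(\cI)$ with $\|\nabla^2f-\lambda\bI\|\le\varepsilon$ everywhere has an escaping solution.
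\end{thm}
\begin{proof}
See Appendix~\ref{app:high}.
\end{proof}

\section{Computational Cost}\label{sec:cost}

A polynomial $\varphi$ of degree $N$ costs $N$ Hessian--vector products per evaluation. No degree gives global convergence, so we ask what a prescribed region of attraction costs.

Fix $k=2$, $m\ge2$, $a_0,a_1>0$, and $\cI=[1,\kappa]$ with $\kappa\ge2$. We say that $\varphi$ \emph{achieves radius $\rho$} if, for every $f\in\cF_m(\cI)$ with $\|\nabla^3f\|\le1$, all solutions with $\|\by(0)-\by^*\|+\|\dot\by(0)\|\le\rho$ converge to $\by^*$. Let $N(\kappa,\rho)$ be the least degree of a polynomial that achieves radius $\rho$ and satisfies
\begin{equation}\label{eq:half}
|1-x\varphi(x)|\le\tfrac12,\qquad x\in\cI .
\end{equation}
This normalization excludes scaling $\varphi$ toward zero.

\begin{thm}[Optimal degree]\label{thm:degree}
There is $C$, depending only on $a_0,a_1$, such that for all $\kappa\ge2$ and $\rho\ge\kappa^C$,
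\[
C^{-1}\sqrt\kappa\,\log\rho\le N(\kappa,\rho)\le C\sqrt\kappa\,\log\rho .
\]
Chebyshev approximation of $1/x$ attains the upper bound.
\end{thm}
\begin{proof}
See Appendix~\ref{app:degree}.
\end{proof}

The classical cost of approximating $1/x$ does not imply the lower bound, because Theorem~\ref{thm:two} allows inaccurate inverses to have infinite radius. We instead use the fact that $g=\exp(2\int\varphi)$ has no complex zeros when $\varphi$ is a polynomial. This prevents $g$ from being too close to a quadratic.

\begin{rem}[Scope of the lower bounds]
The escaping solutions start with large output derivatives, and local convergence is unaffected when $\varphi$ is accurate enough. Our results concern \eqref{eq:loop} with a fixed function $\varphi$. They do not cover conjugate gradients, quasi-Newton updates, diagonal splittings as in \cite{simonetto}, or controllers with added nonlinear damping.
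\end{rem}

\section{Conclusions and Future Work}\label{sec:end}

For two or more outputs and static objectives, we found all smooth positive functions of the Hessian that preserve global convergence of the controller in \cite{zsm}. Shifting the Hessian is compatible with that guarantee at every order, given suitable gains. Truncating a series is incompatible with it from order two on. For second-order systems, the polynomial degree must grow logarithmically with the attraction radius.

Several questions remain for $k\ge3$: the case of a single output, the optimal degree, and whether an open set of states can always be made to escape. Our construction at these orders gives one escaping trajectory.

\appendix

\subsection{Proof of Proposition \ref{prop:escape}}\label{app:escape}

Write $f_\eta=\frac\lambda2\|\by\|^2+\eta F$ and $\bB=\nabla^2F$, so that $\bQ=\lambda\bI+\eta\bB$. Normalize $g(\lambda)=1$. The derivatives of $F$ used below are bounded by absolute constants, and $\operatorname{dist}(\lambda,\partial\cI)\ge1/S$. This gives (i).

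Throughout this proof, $O(\cdot)$ hides a factor at most $S^C$, with $C$ depending only on $a_0,a_1$. Such bounds hold because we use finitely many Taylor expansions, involving at most four derivatives of $\varphi$, and apply Gronwall's inequality only on bounded intervals to $O(\eta)$ perturbations of straight-line motion. We choose $C_1$ last, so that $\eta$ is small compared with all these factors.

\emph{Step 1: A periodic path.} First omit the terms containing $a_0,a_1$. What remains is the geodesic equation
\begin{equation}\label{eq:geo}
\dot\bv=-\varphi(\bQ)\dot\bQ\bv
\end{equation}
of the connection with Christoffel matrices $\boldsymbol\Gamma_i=\varphi(\bQ)\partial_i\bQ$. It is torsion free, since third derivatives of $f_\eta$ are symmetric.

While $v_1>0$, use $s=y_1$ as the independent variable and write $y_2=h(s)$. Then \eqref{eq:geo} becomes
\begin{equation}\label{eq:graph}
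h''=-A_2+h'A_1,\qquad(\log v_1)'=-A_1,
\end{equation}
where $(A_1,A_2)^{\T}=(\boldsymbol\Gamma_1+h'\boldsymbol\Gamma_2)(1,h')^{\T}$.

The map $\sigma(\by)=(y_1+\pi,-y_2)$ preserves $F$. Thus $\bQ\circ\sigma=\boldsymbol\Sigma\bQ\boldsymbol\Sigma$ with $\boldsymbol\Sigma=\operatorname{diag}(1,-1)$, and $\sigma$ maps geodesics to geodesics. Define the return map
\[
G:(h,h')(0)\mapsto-(h,h')(\pi).
\]
On the unit ball, $G$ is $O(\eta)$-close in $C^2$ to the linear map $-\left[\begin{smallmatrix}1&\pi\\0&1\end{smallmatrix}\right]$. The latter has no eigenvalue $1$, so the contraction principle gives a fixed point $\bx_*=O(\eta)$ of $G$.

Let $\gamma$ be the corresponding geodesic with $v_1(0)=1$. It reaches $y_1=\pi$ at a time $T=\pi+O(\eta)$, and $\gamma(t)=(t,0)+O(\eta)$ in $C^1[0,T]$. Define $\delta=\log v_1(T)$. By symmetry,
\begin{equation}\label{eq:self}
\gamma(T+t)=\sigma\big(\gamma(e^\delta t)\big).
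\end{equation}

\emph{Step 2: The speed increases.} On the line $y_2=0$,
\[
\bB=\begin{bmatrix}-4b\sin2s&\cos s\\\cos s&0\end{bmatrix},\quad
\partial_2\bB=-\sin s\begin{bmatrix}1&0\\0&\beta^2\end{bmatrix}.
\]
Matrix multiplication gives
\[
[\bB,[\bB,\partial_1\bB]]_{11}=-16b\cos^2s\cos2s-4b\sin^22s,
\]
whose integral over $[0,\pi]$ is $-6\pi b$. By \eqref{eq:ids} and \eqref{eq:E},
\[
\mathbf E=-\tfrac16\Delta_2(\lambda)\eta^3[\bB,[\bB,\dot\bB]]+O(\eta^4)
\]
along $\gamma$. The energy $\bv^{\T}g(\bQ)\bv$ equals $1+O(\eta)$ on $[0,T]$, and \eqref{eq:self} shows that it changes by the factor $e^{2\delta}$. Lemma~\ref{lem:energy} therefore yields
\begin{equation}\label{eq:delta}
\delta=\tfrac\pi2|\Delta_2(\lambda)|\eta^3+O(\eta^4)\ge\eta^3/S .
\end{equation}
In particular, $\gamma$ reaches infinity at time $T/(1-e^{-\delta})$.

\emph{Step 3: The path attracts its neighbors.} The curvature matrix of the connection is
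\begin{align*}
\mathbf R&=\partial_1\boldsymbol\Gamma_2-\partial_2\boldsymbol\Gamma_1+[\boldsymbol\Gamma_1,\boldsymbol\Gamma_2]\\
&=\eta^2\Delta_1(\lambda)[\partial_1\bB,\partial_2\bB]+O(\eta^3).
\end{align*}
Set $\Omega=(\det g(\bQ))^{1/2}$. Since $\partial_i\log\Omega=\operatorname{tr}\boldsymbol\Gamma_i$, the area form $\Omega\,\mathrm dy_1\wedge\mathrm dy_2$ is parallel. A Jacobi field $\xi$ along $\gamma$ obeys $\nabla_t^2\xi=\det(\dot\gamma,\xi)\mathbf R\dot\gamma$. Hence $u=\Omega\det(\dot\gamma,\xi)$ satisfies
\begin{equation}\label{eq:jacobi}
\ddot u+\mathcal K u=0,\qquad \mathcal K=-\det(\dot\gamma,\mathbf R\dot\gamma).
\end{equation}
On $y_2=0$ we have $[\partial_1\bB,\partial_2\bB]_{21}=(1-\beta^2)\sin^2s$. Thus
\[
\mathcal K(t)=\mathcal K_0\eta^2\sin^2t+O(\eta^3),
\]
where $\mathcal K_0=\Delta_1(\lambda)(\beta^2-1)\ge3/(4S)$.

Let $\bM$ be the transition matrix of \eqref{eq:jacobi} over $[0,T]$. Its determinant is one, and one Picard iteration gives
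\[
\operatorname{tr}\bM=2-T\!\int_0^T\!\mathcal K+O(\eta^4)=2-\tfrac{\pi^2}2\mathcal K_0\eta^2+O(\eta^3).
\]
Fields with $u\equiv0$ only reparametrize $\gamma$, so $(u,\dot u)$ are coordinates for variations of the unparametrized path. By \eqref{eq:self}, the return map sends $\xi(t)$ to $\boldsymbol\Sigma\xi(T+e^{-\delta}t)$. It therefore sends $u(t)$ to $-e^{-\delta}u(T+e^{-\delta}t)$. Consequently $G'(\bx_*)$ is similar to
\[
-\operatorname{diag}(e^{-\delta},e^{-2\delta})\,\bM .
\]
Since $\delta=O(\eta^3)$, the square of its trace is less than four times its determinant $e^{-3\delta}$. Its eigenvalues are thus complex conjugates of modulus $e^{-3\delta/2}$.

Rescaling one coordinate in a Schur basis of $G'(\bx_*)$ gives a norm with $\|\bx\|\le\|\bx\|_*\le O(\delta^{-1})\|\bx\|$ and $\|G'(\bx_*)\|_*\le1-\delta$. On the ball $\mathcal B=\{\|\bx-\bx_*\|_*<\delta^3\}$, we obtain
\begin{equation}\label{eq:trap}
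\|G(\bx)-\bx_*\|_*\le\delta^3-\delta^4+O(\delta^5).
\end{equation}
Along the corresponding geodesics, $\log v_1$ increases by $\delta+O(\delta^3)$ per return.

\emph{Step 4: The full loop.} Restoring $a_0,a_1$ adds
\begin{equation}\label{eq:extra}
\varphi(\bQ)\big(a_1\bQ(1,h')^{\T}/v_1+a_0\nabla f_\eta/v_1^2\big)
\end{equation}
to $(A_1,A_2)^{\T}$ in \eqref{eq:graph}. Suppose that at $y_1=j\pi$, for an integer $j\ge0$,
\begin{equation}\label{eq:ind}
(-1)^j(h,h')\in\mathcal B,\qquad v_1>\delta^{-6}e^{j\delta/2}.
\end{equation}
Consider the next segment of length $\pi$. As long as $|h|,|h'|\le1$ and $v_1$ exceeds half its initial value, the term \eqref{eq:extra} is
\[
O\big(\delta^6+(1+j)e^{-j\delta}\delta^{12}\big)=O(\delta^6).
\]
By Gronwall's inequality, these provisos persist over the whole segment, and $(h,h',\log v_1)$ stays within $O(\delta^6)$ of the geodesic solution. This adds only $O(\delta^5)$ to \eqref{eq:trap}. Hence \eqref{eq:ind} holds for $j+1$.

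The $j$th segment takes time at most $2\pi\delta^6e^{-j\delta/2}$. These times are summable, so the solution escapes. For $j=0$, condition \eqref{eq:ind} defines a relatively open subset of the hyperplane $y_1=0$, which the flow crosses transversally. Its short-time flow sweeps out an open set of escaping states. Finally, $\by^*=O(\eta)$, so the state with $(h,h')=\bx_*$ and $v_1=2\delta^{-6}$ satisfies the bound in (ii), by \eqref{eq:delta}. \hfill$\blacksquare$

\subsection{Proofs of Theorem \ref{thm:two} and Corollary \ref{cor:one}}\label{app:two}

Clearly (i) implies (ii). If (iii) fails, then $\Delta_2\ne0$ on some open interval. By \eqref{eq:defects}, $\Delta_1$ cannot vanish throughout that interval. Proposition~\ref{prop:escape} then shows that (ii) fails.

Now assume (iii), and write $g(x)=g_2x^2+g_1x+g_0$. Both $g$ and $g'=2\varphi g$ are positive on $\cI$. Define
\[
U=g_2\|\nabla f\|^2+g_1\big(f-f(\by^*)\big),
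\]
so that $\nabla U=g'(\bQ)\nabla f$. Integrating along the gradient flow from $\by$ to $\by^*$ gives
\[
U(\by)=\int_0^\infty\!\nabla f^{\T}g'(\bQ)\nabla f\,\mathrm dt\ge\big(\min_{\cI}g'\big)\big(f(\by)-f(\by^*)\big).
\]
Thus $V=\bv^{\T}g(\bQ)\bv+a_0U$ is positive definite and radially unbounded about $(\by^*,0)$. By Lemma~\ref{lem:energy}, with $\mathbf E=0$,
\[
\dot V=-a_1\bv^{\T}g'(\bQ)\bQ\bv .
\]
A solution with $\bv\equiv0$ has $\nabla f=0$, so LaSalle's principle proves (i).

For the corollary, the loop is $\dot\by=-\varphi(\bQ)(\dot\bQ+a_0\bQ)\by$. Under (iii), Lemma~\ref{lem:energy} gives
\[
D\big(\by^{\T}g(\bQ)\by\big)=-a_0\by^{\T}g'(\bQ)\bQ\by,
\]
which proves exponential stability.

If (iii) fails, let $h_*$ be the $2\pi$-periodic graph of $\gamma$ from Appendix~\ref{app:escape}, and take $\bQ(t)=\nabla^2f_\eta(\omega t,h_*(\omega t))$. In the variable $s=\omega t$, the loop is
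\[
\by'=-\varphi(\bQ)(\bQ'+a_0\bQ/\omega)\by .
\]
Without the last term, this equation is solved by the velocity of $\gamma$, so it has the Floquet multiplier $e^{2\delta}>1$. By continuity, it remains unstable for large $\omega$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:shift}}\label{app:shift}

Set $\bz=\bw+c(\by-\by^*)$. For each $t$, the map $\by\mapsto\bz$ is the gradient of a strongly convex function. Hence $\by$ and $\bw$ are smooth functions of $(\bz,t)$, defined for all $\bz$.

Averaging the Hessian along the segment from $\by^*$ to $\by$ gives a symmetric $\bM\succeq\mu\bI$ with $\bw=\bM(\by-\by^*)$. Therefore $\bw=\bM(\bM+c\bI)^{-1}\bz$, and
\[
\|\bw\|\le C\|\bz\|,\quad \bz^{\T}\bw\ge\chi\|\bz\|^2,\quad\|\by-\by^*\|\le\frac{\|\bz\|}{\mu+c}.
\]
Equation \eqref{eq:psi} reads
\begin{equation}\label{eq:z}
\bz^{(k)}+\sum_{i<k}a_i\bw^{(i)}=-cD^k\by^* .
\end{equation}
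With $\bx_1=\bz$, this is equivalent to
\[
\dot\bx_j=\bx_{j+1}-a_{k-j}\bw\ \ (j<k),\qquad\dot\bx_k=-a_0\bw-cD^k\by^* .
\]
This smooth system has linear growth on bounded time intervals. Its solutions, and hence those of \eqref{eq:loop}, exist for all $t\ge0$.

Now take the stated $P$, and let $(\mathcal G\bz)(t)=\int_0^te^{s-t}\bz(s)\,\mathrm ds$. Expanding $D^k=((D+1)-1)^k$ in \eqref{eq:z} gives
\begin{align*}
\dot\bz+K\bw={}&(k-1)\bz-\sum_{j=2}^k(-1)^j\tbinom kj\mathcal G^{j-1}\bz\\
&-c\,\mathcal G^{k-1}D^k\by^*+\boldsymbol\zeta,
\end{align*}
where $(D+1)^{k-1}\boldsymbol\zeta=0$, so $\boldsymbol\zeta\to0$.

The operator $\mathcal G$ increases neither the supremum nor the upper limit of a norm. The absolute values of the coefficients of the $\bz$ terms on the right sum to $2^k-2<K\chi$. Take the inner product with $\bz$ and use $\bz^{\T}\bw\ge\chi\|\bz\|^2$. Suprema over $[0,t]$ show that $\bz$ is bounded. Upper limits then show that $Z=\limsup\|\bz\|$ satisfies
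\[
K\chi Z\le(2^k-2)Z+|c|Y .
\]
This proves the estimate. Applying it with $c=0$ and $f=\frac\mu2\|\by\|^2$ shows that all solutions of $P(D)\by=0$ tend to zero, so $P$ is Hurwitz. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:ext}}\label{app:ext}

After multiplying $\bB$ by a cutoff equal to one on $[2,\infty)$, we may assume that it vanishes on $[0,1]$. Define
\begin{align*}
\ell_s(\by)&=\int_0^s(\by-\Gamma(u))^{\T}\bB(u)\Gamma'(u)\,\mathrm du,\\
T_s(\by)&=\ell_s(\by)+\tfrac12(\by-\Gamma(s))^{\T}\bB(s)(\by-\Gamma(s)).
\end{align*}
Each $\ell_s$ is affine. Let $d(\by)$ be the distance to the curve, and let $s(\by)$ be the parameter of a nearest point.

The complement of the curve has a Whitney partition of unity $\{\chi_j\}$ \cite[Ch.~VI]{stein}. Its supports have bounded overlap. At each point of $\operatorname{supp}\chi_j$, the diameter of that support is at most $Cd$, and $\|\nabla^i\chi_j\|\le C_id^{-i}$. Let $\Gamma(s_j)$ be a point of the curve nearest to this support, and put $F_1=\sum_j\chi_j\ell_{s_j}$.

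If $\by\in\operatorname{supp}\chi_j$ and $s=s(\by)$, the hypothesis on $\Gamma$ gives $|s_j-s|\le Cd$. So at $\by$, the function $\ell_{s_j}-\ell_s$ has size at most $C\eta d^2$ and gradient at most $C\eta d$. With $s$ held fixed, it follows that
\begin{equation}\label{eq:whitney}
\|\nabla^i(F_1-\ell_s)(\by)\|\le C_i\eta\,d^{2-i},\qquad i\ge0 .
\end{equation}

Bounded curvature and the hypothesis on $\Gamma$ give $r>0$ such that $s(\by)$ is unique and smooth, with bounded derivatives, where $d<r$ and $s(\by)>0$. There set $F_0(\by)=T_{s(\by)}(\by)$. Since
\[
\partial_sT_s(\by)=\tfrac12(\by-\Gamma(s))^{\T}\bB'(s)(\by-\Gamma(s)),
\]
we have $\nabla^2F_0=\bB(s(\by))+O(d)$, and all higher derivatives of $F_0$ are bounded. After decreasing $r$, the function $F_0$ also satisfies \eqref{eq:whitney} for $i\le2$, with constant $2$. We may also assume that $F_0$ and $F_1$ vanish where $d<r$ and $s(\by)<1/2$, so the endpoint causes no singularity.

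Choose a smooth cutoff $\zeta$ of $d/r$ that equals one for $d\le r/2$ and zero for $d\ge3r/4$. For small $r$, it satisfies $\|\nabla^i\zeta\|\le Cr^{-i}$ for $i\le2$, away from the endpoint region. Set $F=\zeta F_0+(1-\zeta)F_1$. Subtracting $\ell_s$ and applying \eqref{eq:whitney} gives $\|\nabla^2F\|\le C\eta$. Higher derivatives are bounded because $F_1$ is used only where $d\ge r/2$. On the curve, $\nabla^2F=\bB$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:high}}\label{app:high}

Sufficiency follows from Proposition~\ref{prop:shift} with $Y=0$. For the converse it suffices to take $m=2$. If $\varphi$ is not a shifted inverse, some interior $\lambda\in\cI$ has $\psi'(\lambda)\ne0$. Set $n=k-1\ge2$ and $d=\lambda-\psi(\lambda)=1/\varphi(\lambda)$. We identify $\R^2$ with $\mathbb C$, so that $\bJ$ acts as $\mathrm i$.

\emph{Step 1: A linear equation.} Put $t=1-e^{-\tau}$ and $\partial=\mathrm d/\mathrm d\tau$. Then $D^j=e^{j\tau}\Pi_j(\partial)$, where
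\[
\Pi_j(x)=x(x+1)\cdots(x+j-1),\qquad\Pi_0=1 .
\]
Write $\Pi=\Pi_n$ and $\mathbf W=e^\tau\bw$. For a prescribed $\bQ(\tau)$, the equations $\dot\bw=\bQ\bv$ and \eqref{eq:psi} become $\partial\mathbf W=\mathbf W+\bQ\bv$ and
\begin{multline}\label{eq:tau}
\Pi(\partial)(\bQ\bv)-\psi(\bQ)\Pi(\partial)\bv\\
=-\sum_{j=1}^na_je^{(j-k)\tau}\Pi_{j-1}(\partial)(\bQ\bv)-a_0e^{-k\tau}\mathbf W .
\end{multline}
We first replace the right side by zero.

Fix $\nu\in\R$, $R>0$, and a smooth $2\pi$-periodic symmetric matrix $\bB$ with $\|\bB\|\le1$, all to be chosen below. Let $\eta\to0$, with $\omega$ determined by $\eta^2\omega^n=R$. Set
\begin{align*}
\bQ&=e^{\nu\tau\bJ}\big(\lambda\bI+\eta\bB(\omega\tau)\big)e^{-\nu\tau\bJ},\\
\bv&=e^{\nu\tau\bJ}\big(d\bI+\eta\bB(\omega\tau)\big)^{-1}\bz .
\end{align*}
With $\mathcal L=\Pi(\partial+\nu\bJ)$, the equation becomes
\[
\mathcal L\bz=\big(\psi(\lambda\bI+\eta\bB)-\psi(\lambda)\bI\big)\,\mathcal L\big((d\bI+\eta\bB)^{-1}\bz\big).
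\]
The first factor on the right is $\eta\psi'(\lambda)\bB+O(\eta^2)$. For $j\ge1$,
\[
\partial^j(d\bI+\eta\bB)^{-1}=-\eta\omega^jd^{-2}\bB^{(j)}+O(\eta^2\omega^j).
\]
Since $\eta^2\omega^j\to0$ for $j<n$, and $\eta^3\omega^n\to0$, the Leibniz rule gives
\begin{equation}\label{eq:fast}
\mathcal L\bz=-\frac{R\psi'(\lambda)}{d^2}(\bB\bB^{(n)})(\omega\tau)\,\bz+\sum_{j=0}^no(1)\,\partial^j\bz .
\end{equation}
All coefficients have period $T=2\pi/\omega$, and the $o(1)$ terms are uniform in $\tau$. With angle brackets denoting the mean over a period, the averaged equation is
\begin{equation}\label{eq:avg}
\mathcal L\bz=\bM\bz,\qquad\bM=-R\psi'(\lambda)d^{-2}\langle\bB\bB^{(n)}\rangle .
\end{equation}

\emph{Step 2: A growing mode.} As $p$ moves up the line $\operatorname{Re}p=2$ from the real axis, the argument of $\Pi(p)$ increases from $0$ toward $n\pi/2\ge\pi$. We distinguish two cases.

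If $n$ is odd, take $\nu=0$ and
\[
\bB(s)=\begin{bmatrix}\cos s&\pm\sin s\\\pm\sin s&-\cos s\end{bmatrix}.
\]
Then $\bB\bB'=\mp\bJ$ and $\bB''=-\bB$. By choosing $R$ and the sign, we can obtain $\bM=\vartheta\bJ$ for any $\vartheta>0$. Choose $p$ and $\vartheta>0$ with $\operatorname{Re}p=2$ and $\Pi(p)=\mathrm i\vartheta$. The characteristic polynomial of \eqref{eq:avg} is $\Pi^2+\vartheta^2$. Its nonreal root $p$ is simple, because $\Pi'$ has only real roots. The corresponding mode is $e^{p\tau}(1,-\mathrm i)^{\T}$, whose real part is the planar curve $e^{p\tau}$.

If $n$ is even, take $\bB(s)=\operatorname{diag}(\cos s,0)$. Then $\bM=\operatorname{diag}(\vartheta,0)$, where the sign of $\vartheta$ is fixed and its nonzero magnitude can be chosen through $R$. The function $\operatorname{Re}(1/\Pi)$ takes both signs in the half-plane $\operatorname{Re}p>1$. Also, $\operatorname{Re}(1/\Pi)'$ cannot vanish on an open set. We can therefore choose $p$ in this half-plane, and then $R$, so that
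\[
\vartheta\operatorname{Re}\big(1/\Pi(p)\big)=1,\qquad\operatorname{Re}(1/\Pi)'(p)\ne0 .
\]
Take $\nu=\operatorname{Im}p$. At real $x$, the characteristic polynomial of \eqref{eq:avg} equals
\[
|\Pi(x+\mathrm i\nu)|^2\Big(1-\vartheta\operatorname{Re}\frac1{\Pi(x+\mathrm i\nu)}\Big).
\]
So $x=\operatorname{Re}p$ is a simple real root. After multiplication by $e^{\nu\tau\bJ}$, its mode is a nonzero complex multiple of the planar curve $e^{p\tau}$.

In both cases, write \eqref{eq:fast} as a first-order system. Its transition matrix is $\bI+o(1)$ throughout one period. At the end of the period it equals $\bI+T(\bar\bA+o(1))$, where $\bar\bA$ is the companion matrix of \eqref{eq:avg}. A simple eigenvalue of $\bar\bA$ and its eigenvector persist under this perturbation, and a simple real eigenvalue stays real. The resulting Floquet solution gives a real solution with
\begin{equation}\label{eq:mode}
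\bv(\tau)=e^{p_\eta\tau}\big(v_0+o(1)\big),\qquad p_\eta\to p,
\end{equation}
uniformly in $\tau$, where $v_0\in\mathbb C\setminus\{0\}$ is fixed. For small $\eta$, set
\[
a=\operatorname{Re}p_\eta>1,\qquad\epsilon=\frac{a-1}{2|p_\eta-1|}\le\frac12 .
\]
The number $\epsilon$ stays bounded away from zero as $\eta\to0$.

\emph{Step 3: The remaining terms.} Fix a small $\eta$. In the variables $\bX=(\bz,\dots,\partial^{n-1}\bz,e^{-\nu\tau\bJ}\mathbf W)$, the full system is
\[
\partial\bX=\big(\bA(\tau)+\bA_1(\tau)\big)\bX,
\]
with $\bA$ periodic and $\bA_1=O(e^{-\tau})$. The solution \eqref{eq:mode}, together with $\mathbf W=\int_{-\infty}^\tau e^{\tau-u}\bQ\bv\,\mathrm du$, gives a solution $\bX_0=O(e^{a\tau})$ of $\partial\bX=\bA\bX$.

Choose $a'\in(a-1,a)$ different from the real part of every Floquet exponent of $\bA$. On $[\tau_0,\infty)$, use the norm $\sup e^{-a'\tau}\|\bX\|$. In this norm, $\partial-\bA$ has a right inverse bounded independently of $\tau_0$. To construct it, integrate forward from $\tau_0$ on the modes below $a'$ and backward from infinity on the others. For large $\tau_0$, the equation
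\[
\bX_1=(\partial-\bA)^{-1}\bA_1(\bX_0+\bX_1)
\]
is a contraction. Then $\bX_0+\bX_1$ solves the full system, and $\bX_1=O(e^{a'\tau})$. After increasing $\tau_0$, this solution satisfies
\begin{equation}\label{eq:near}
|\bv(\tau)-e^{p_\eta\tau}v_0|\le\epsilon|v_0|e^{a\tau},\qquad\tau\ge\tau_0 .
\end{equation}
Differentiating the system shows that every $\partial^j\bv$ is $O(e^{a\tau})$.

\emph{Step 4: The objective.} Define $\by(\tau)=\int_{\tau_0}^\tau e^{-u}\bv(u)\,\mathrm du$, so that $\dot\by=\bv$. For $\tau_0\le\tau<\tau'$, let $\Lambda=\int_\tau^{\tau'}e^{(a-1)u}\,\mathrm du$. The reverse triangle inequality gives
\[
\Big|\int_\tau^{\tau'}e^{(p_\eta-1)u}\,\mathrm du\Big|\ge\frac{e^{(a-1)\tau'}-e^{(a-1)\tau}}{|p_\eta-1|}=2\epsilon\Lambda .
\]
By \eqref{eq:near}, the chord between $\by(\tau)$ and $\by(\tau')$ has length at least $\epsilon|v_0|\Lambda$, and the arc has length at most $2|v_0|\Lambda$. Hence $\|\by\|\to\infty$ as $t\to1$. Moreover, the arclength parametrization satisfies the hypothesis of Lemma~\ref{lem:ext} with $C_0=2/\epsilon$, which stays bounded as $\eta\to0$.

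Differentiation with respect to arclength is $e^\tau\|\bv\|^{-1}\partial$. The functions $e^\tau\|\bv\|^{-1}$, $\bv/\|\bv\|$, and $\bQ$ are bounded, as is each of their $\tau$-derivatives. Lemma~\ref{lem:ext} thus gives $F$ with $\nabla^2F=\bQ-\lambda\bI$ on a tail of the curve, and $\|\nabla^2F\|\le C\eta$ with $C$ independent of $\eta$.

Set $f=\frac\lambda2\|\by\|^2+F+\mathbf b^{\T}\by$. On the tail, $\nabla f(\by(t))$ and $\bw(t)$ have the same derivative, so we can choose $\mathbf b$ to make them equal. The tail then solves \eqref{eq:psi} for this $f$, and it escapes. For small $\eta$, we have $f\in\cF_2(\cI)$ and $\|\nabla^2f-\lambda\bI\|\le\varepsilon$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:degree}}\label{app:degree}

\emph{Upper bound.} Let $T_{N+1}$ be the Chebyshev polynomial, and put $\zeta(x)=(\kappa+1-2x)/(\kappa-1)$. Define $\varphi$, of degree $N$, by
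\[
1-x\varphi(x)=T_{N+1}(\zeta(x))/T_{N+1}(\zeta(0)).
\]
On $\cI$, this residual is at most $\epsilon_N=2e^{-2(N+1)/\sqrt\kappa}$ in absolute value.

Set $\bX=(\bw,\dot\bw)$. We have $P(D)\bw=(\bI-\bQ\varphi(\bQ))\mathbf r$ and $\|\dot\bQ\bv\|\le\|\bv\|^2\le\|\dot\bw\|^2$. Therefore
\[
\|P(D)\bw\|\le\epsilon_N\big(a_0+a_1+\|\bX\|\big)\|\bX\| .
\]
A quadratic Lyapunov function for $P(D)\bw=0$ now proves convergence whenever $\epsilon_N(1+\|\bX(0)\|)\le C^{-1}$. Since $\|\bX(0)\|\le\kappa\rho$, a degree of at most $C\sqrt\kappa\log(\kappa\rho)$ gives both \eqref{eq:half} and radius $\rho$.

\emph{Lower bound.} Let $\varphi$ have degree $N$ and satisfy \eqref{eq:half}. Then $\varphi(1)\ge1/2$, and $0<\varphi\le3/2$ on $\cI$.

We first claim that, for an absolute constant $\epsilon_0\in(0,1)$,
\begin{equation}\label{eq:disc}
\max_{x\in\mathbb C,\ |x-1|\le3}|\Delta_2(x)|\ge\epsilon_0 .
\end{equation}
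Otherwise, take polynomials $\varphi_j$ with $\varphi_j(1)\ge1/2$ for which this maximum tends to zero. Let $g_j$ be the positive multiple of $\exp(2\int_1^x\varphi_j)$ with $\|(g_j,g_j',g_j'')(1)\|=1$. By the linear equation $g'''=2\Delta_2g$, a subsequence converges uniformly on the disc to a nonzero polynomial $q$ of degree at most two. It satisfies $q'(1)\ge q(1)\ge0$. The $g_j$ have no zeros, so Hurwitz's theorem shows that $q$ has none in $|x-1|<3$. Summing over its roots gives $|q'(1)/q(1)|\le2/3$, a contradiction.

Bernstein's inequality \cite{borwein} states that a polynomial of degree at most $3N$, bounded by one on $\cI$, is bounded at $x\in\mathbb C$ by $|\zeta+\sqrt{\zeta^2-1}|^{3N}$. Here $\zeta=\zeta(x)$, and the branch of larger modulus is used. On the disc in \eqref{eq:disc} we have $|\zeta-1|\le12/\kappa$, so this factor is at most $e^{CN/\sqrt\kappa}$. Hence
\[
\max_{\cI}|\Delta_2|\ge\epsilon_1:=\epsilon_0e^{-CN/\sqrt\kappa}.
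\]

By Markov's inequality \cite{borwein}, differentiating a polynomial of degree at most $N$ multiplies its maximum modulus on $\cI$ by at most $2N^2$. Thus $\|\varphi\|_{C^4(\cI)}$ and $\max_{\cI}|\Delta_2'|$ are at most $A:=C(N+1)^8$, where $A\ge1$. Set $\ell=\epsilon_1/(8A)$. Next to a maximizer of $|\Delta_2|$ there is a subinterval of $\cI$ of length $3\ell$ on which $|\Delta_2|\ge\epsilon_1/2$.

On its middle third, $\Delta_2$ has constant sign and $g^2$ varies by a factor of at most $e^{6\ell}<3$. Integrating $(g^2\Delta_1)'=g^2\Delta_2$ shows that one endpoint $\lambda$ of this middle third satisfies
\[
|\Delta_1(\lambda)|\ge\frac{\epsilon_1\ell}{12},\quad|\Delta_2(\lambda)|\ge\frac{\epsilon_1}2,\quad\operatorname{dist}(\lambda,\partial\cI)\ge\ell .
\]
Since $N+1\le\sqrt\kappa\,e^{N/\sqrt\kappa}$, Proposition~\ref{prop:escape} applies with $S=\kappa^Ce^{CN/\sqrt\kappa}$. Taking $\eta=S^{-C_1}$ gives an admissible objective and an escaping state with
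\[
\|\by-\by^*\|+\|\bv\|\le\kappa^{C}e^{CN/\sqrt\kappa}.
\]
If $\varphi$ achieves radius $\rho$, it follows that $\log\rho\le C\log\kappa+CN/\sqrt\kappa$. For $\rho\ge\kappa^{2C}$, this gives $N\ge\sqrt\kappa\log\rho/(2C)$. \hfill$\blacksquare$

\end{document}
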